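\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PF}{\mathbb{P}}
\newcommand{\KO}{\mathbb{U}}
\newcommand{\Prob}{\mathrm{Prob}}

\begin{document}

\title{A One-Step Proof of the Lyapunov Measure Theorem for Discrete Time Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Vaidya's Lyapunov measure theorem for discrete-time systems with i.i.d.\ noise and a locally stable equilibrium. The probability of failing to converge is a fixed point of the Koopman operator. A single application of the Lyapunov inequality shows that this probability vanishes almost everywhere with respect to the Lyapunov measure, which proves almost everywhere almost sure stability. The inequality is needed only outside one small neighborhood of the equilibrium, and no iteration or summation is involved. Geometric decay follows from the same inequality when it holds, with one rate, on the complement of an invariant set, such as the equilibrium, and the initial measure is bounded by a multiple of the Lyapunov measure. These two conditions are implicit in the original proof, and examples show that neither can be omitted.
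\end{abstract}

\section{Introduction}
Almost everywhere (a.e.) stability allows a null set of initial conditions to escape attraction to an equilibrium. Rantzer \cite{Rantzer} certified this property for differential equations by a density function, and van Handel \cite{vanHandel} did so for stochastic differential equations. Vaidya and Mehta \cite{VaidyaMehta} introduced Lyapunov measures for deterministic maps, and Vaidya \cite{Vaidya} carried them over to maps with i.i.d.\ noise. The main theorem of the last paper \cite[Theorem 13]{Vaidya} concerns a locally stable equilibrium and a measure that the Perron-Frobenius (P-F) operator contracts by a factor $\gamma<1$. It has two conclusions: a.e.\ almost sure stability, and a.e.\ stochastic stability with geometric decay.

The existing approaches to the first conclusion follow a measure through infinitely many time steps. In \cite{Vaidya}, the Lyapunov inequality is iterated, the resulting decay is transferred to absolutely continuous measures, and a separate theorem converts decay into convergence of sample paths. The shortest earlier route known to us is the summation argument of \cite{vanHandel}. In discrete time, it amounts to iterating the inequality, summing over time, applying the Borel-Cantelli lemma on the product of the state and noise spaces, and shrinking the neighborhood of the equilibrium. That route has the merit of not requiring local stability. Karabacak, Wisniewski, and Leth \cite{KWL} likewise dispense with local stability for deterministic maps. For Markov operators, convergence in probability is derived in \cite{KCW} from the Hopf decomposition and a sweeping theorem. Continuous-time criteria based on decay of the P-F semigroup appear in \cite{VaidyaTellez} for diffusions and in \cite{LorenzettiWeiss} for deterministic flows.

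The contribution of this paper is a proof of the first conclusion that uses one time step. Let $q(x)$ be the probability that the trajectory from $x$ does not converge to the equilibrium. The Koopman operator $\KO$ fixes $q$, and local stability makes $q$ vanish near the equilibrium. A Lyapunov measure $\bar\mu$ therefore satisfies
\[
\int q\,d\bar\mu=\int \KO q\,d\bar\mu\le\gamma\int q\,d\bar\mu<\infty,
\]
so $q=0$ almost everywhere. This replaces the iteration, the summation, and the passage from measures to sample paths. It needs the Lyapunov inequality only outside a single small neighborhood, and it also covers a strict inequality with $\gamma=1$. For the second conclusion, we give a condensed form of the argument in \cite{Vaidya} and make explicit the two conditions on which that argument relies.

The ingredients are classical. The identity $\KO q=q$ is first-step analysis \cite{Norris}, and fixed-point equations of this kind are used for stochastic verification in \cite{TkachevAbate}. Testing a subinvariant measure against an invariant function is a familiar device in the ergodic theory of Markov operators \cite{Foguel}. Without noise, $q$ is the indicator of an invariant set, and our argument becomes a version of the invariant set argument of \cite{VaidyaMehta}. We have not found the one-step proof of the stochastic theorem in the literature.

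The paper is organized as follows. Section \ref{sec_prelim} fixes the notation and the stability notions. Section \ref{sec_main} proves the main theorem, Theorem \ref{thm_main}, together with its companion results. Section \ref{sec_examples} shows by examples why the hypotheses take the form they do, and Section \ref{sec_conclusion} concludes.

\section{Preliminaries}\label{sec_prelim}
We work in the setting of \cite{Vaidya}. The system is
\begin{equation}
x_{n+1}=T(x_n,\xi_n),\label{rds}
\end{equation}
on a compact set $X\subset\mathbb{R}^d$ containing $0$, where $\xi_0,\xi_1,\ldots$ are i.i.d.\ with law $v$ on $W$. The map $T$ is continuous in $x$ and measurable in $\xi$. It is therefore jointly measurable, which is the only regularity we use. We write $\Prob_x$ for probabilities when $x_0=x$. Neighborhoods are relative to $X$, and
\[
U(\epsilon)=\{x\in X:\|x\|<\epsilon\},\qquad X_\epsilon=X\setminus U(\epsilon).
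\]
All subsets of $X$, functions, and measures are Borel. Measures may be infinite unless stated otherwise, and a measure given on a subset is extended by zero. We write $m\prec\mu$ for absolute continuity and $m\approx\mu$ for equivalence.

\begin{definition}[Koopman and P-F operators]
For a function $h\ge0$ and a measure $\mu$, let $\langle h,\mu\rangle=\int_X h\,d\mu$ and
\[
[\KO h](x)=\int_W h(T(x,y))\,dv(y),\quad
[\PF\mu](B)=\langle\KO\chi_B,\mu\rangle ,
\]
where $\chi_B$ is the indicator of $B$.
\end{definition}
The duality
\begin{equation}
\langle\KO h,\mu\rangle=\langle h,\PF\mu\rangle\label{duality}
\end{equation}
holds for indicators by definition, and hence for all $h\ge0$ by monotone convergence. By Fubini's theorem, $[\KO^n\chi_B](x)=\Prob_x\{x_n\in B\}$. A set $A$ is \emph{invariant} if $\Prob_x\{x_1\in A\}=1$ for all $x\in A$.

\begin{assumption}[Equilibrium]\label{assume_eq}
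$T(0,y)=0$ for all $y\in W$.
\end{assumption}

\begin{assumption}[Local stability]\label{assume_local}
There is a neighborhood $\mathcal{O}$ of $0$ such that $\Prob_x\{x_n\to0\}=1$ for all $x\in\mathcal{O}$.
\end{assumption}

Both assumptions are in force throughout. As in \cite{Vaidya}, $\epsilon>0$ is always small enough that $U(\epsilon)\subset\mathcal{O}$. That paper also requires $\mathcal{O}$ to be invariant, which we do not need. Its operator $\PF_1$ is the restriction of $\PF$ to $X\setminus\{0\}$. Since no mass leaves the origin, the iterates of the two operators agree on subsets of $X\setminus\{0\}$, and we use $\PF$ only.

\begin{definition}[a.e.\ almost sure stability]
Let
\[
q(x)=\Prob_x\{x_n\not\to0\}.
\]
The origin is \emph{a.e.\ almost sure stable} with respect to a finite measure $m$ if $m\{q\ge\delta\}=0$ for all $\delta>0$, that is, if $q=0$ $m$-a.e.
\end{definition}

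\begin{definition}[a.e.\ stochastic stability with geometric decay]\label{def_geo}
The origin has \emph{geometric decay on $X_\epsilon$} with respect to a finite measure $m$ if there are $\alpha,\beta\in(0,1)$ and $K<\infty$ such that
\begin{equation}
m\{x:\Prob_x\{x_n\in B\}\ge\alpha^n\}\le K\beta^n\label{geo}
\end{equation}
for all $n\ge0$ and all $B\subset X_\epsilon$.
\end{definition}
In \cite{Vaidya}, only sets with $m(B)>0$ are tested. Testing all sets makes the property stronger. The two versions coincide when $m(X_\epsilon)>0$, because $B=X_\epsilon$ is the worst case.

\section{Lyapunov measure and stochastic stability}\label{sec_main}
We first record the two properties of $q$ that we need.

\begin{lemma}\label{lem_q}
The function $q$ is Borel, $\KO q=q$, and $0\le q\le\chi_{X_\epsilon}$.
\end{lemma}
\begin{proof}
Let $N\subset X\times W^{\mathbb{N}}$ be the measurable set of points $(x;\xi_0,\xi_1,\ldots)$ whose trajectory does not converge to $0$. Dropping the first term of a sequence does not affect its convergence, so
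\[
\chi_N(x;\xi_0,\xi_1,\ldots)=\chi_N(T(x,\xi_0);\xi_1,\xi_2,\ldots).
\]
Integrate over the noise. By Fubini's theorem, $q$ is Borel and $q=\KO q$. Finally, $q\le1$, and $q=0$ on $U(\epsilon)$ by Assumption \ref{assume_local}.
\end{proof}

The lemma immediately gives the decay criterion of \cite[Theorem 10]{Vaidya}, together with its converse. The proof of the main theorem does not use this criterion.

\begin{theorem}\label{thm_decay}
For every finite measure $m$,
\[
\lim_{n\to\infty}[\PF^nm](X_\epsilon)=\langle q,m\rangle .
\]
Hence the origin is a.e.\ almost sure stable with respect to $m$ if and only if $[\PF^nm](B)\to0$ for every $B\subset X_\epsilon$ with $m(B)>0$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem_q},
\[
q=\KO^nq\le\KO^n\chi_{X_\epsilon}\le\Prob_x\{x_k\in X_\epsilon\text{ for some }k\ge n\}.
\]
The right side decreases to the probability of infinitely many visits to $X_\epsilon$, which is at most $q$. Dominated convergence and (\ref{duality}) give the limit, and with it the ``only if'' part. For the ``if'' part, take $B=X_\epsilon$ when $m(X_\epsilon)>0$. Otherwise $\langle q,m\rangle\le m(X_\epsilon)=0$.
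\end{proof}

The proof in \cite{Vaidya} works instead with a threshold set $S$ of the form $\{q\ge\delta\}$ and treats it as invariant. Under noise, such a set need not be invariant. If the states $0$ and $2$ are fixed and the state $1$ jumps to either with probability $1/2$, then $\{q\ge1/2\}=\{1,2\}$. Using the function $q$ avoids this difficulty.

\begin{definition}[Lyapunov measure]\label{def_lyap}
Let $X_\epsilon\subset D\subset X$ and $0<\gamma<1$. A measure $\bar\mu$ with $\bar\mu(X_\epsilon)<\infty$ is a \emph{Lyapunov measure on $D$} with rate $\gamma$ if
\begin{equation}
[\PF\bar\mu](B)\le\gamma\,\bar\mu(B)\quad\text{for all }B\subset D.\label{lyap}
\end{equation}
\end{definition}
The inequality is written as a strict one in \cite[Definition 12]{Vaidya}, which can only be meant for sets of positive measure. The non-strict form is the weaker hypothesis. We can now prove the main theorem.

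\begin{theorem}\label{thm_main}
Let $\bar\mu$ be a Lyapunov measure on $D\supset X_\epsilon$ with rate $\gamma$, and let $m$ be a finite measure.
\begin{enumerate}
\item If $m\prec\bar\mu$ on $X_\epsilon$, then the origin is a.e.\ almost sure stable with respect to $m$.
\item If $X\setminus D$ is invariant and $m\le\kappa\bar\mu$ on $D$ for some constant $\kappa>0$, then the origin has geometric decay on $X_\epsilon$ with respect to $m$, with $\alpha=\beta=\sqrt\gamma$ and $K=\kappa\bar\mu(X_\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By (\ref{duality}) and (\ref{lyap}), every $h\ge0$ that vanishes outside $D$ satisfies
\begin{equation}
\langle\KO h,\bar\mu\rangle\le\gamma\langle h,\bar\mu\rangle.\label{step}
\end{equation}

1) Take $h=q$. By Lemma \ref{lem_q},
\[
\langle q,\bar\mu\rangle=\langle\KO q,\bar\mu\rangle\le\gamma\langle q,\bar\mu\rangle\le\bar\mu(X_\epsilon)<\infty.
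\]
Thus $\langle q,\bar\mu\rangle=0$. The set $\{q>0\}\subset X_\epsilon$ is then null for $\bar\mu$, and hence for $m$.

2) For $B\subset X_\epsilon$, the functions $h_n=\KO^n\chi_B$ vanish on the invariant set $X\setminus D$. Markov's inequality and $n$ applications of (\ref{step}) give
\[
\gamma^{n/2}\,m\{h_n\ge\gamma^{n/2}\}\le\kappa\langle h_n,\bar\mu\rangle\le\kappa\gamma^n\bar\mu(X_\epsilon).\qedhere
\]
\end{proof}

\begin{remark}[Relation to the original statement]\label{rem_original}
The definition in \cite{Vaidya} leaves open whether the Lyapunov condition is imposed for one $\epsilon$ or for all. Part 1), with $D=X_\epsilon$, proves the first conclusion of \cite[Theorem 13]{Vaidya} in either case.

If the condition holds for all $\epsilon$ with the same $\bar\mu$ and $\gamma$, then (\ref{lyap}) holds on $D=X\setminus\{0\}$ by continuity from below. The complement of this set is invariant, so part 2) proves the second conclusion for every $\epsilon$, with $\alpha$ and $\beta$ independent of $\epsilon$. If the condition holds for one $\epsilon$ and $U(\epsilon)$ is invariant, then part 2) applies with $D=X_\epsilon$. A requirement of this kind is implicit in the original proof, which iterates (\ref{lyap}).

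The hypothesis on $m$ in the second conclusion is printed as $m\prec\kappa\bar\mu$ in \cite{Vaidya}, and is used there as $m\le\kappa\bar\mu$. Examples \ref{ex_domination} and \ref{ex_return} show that this conclusion is false under the weaker reading of either hypothesis.
\end{remark}

\begin{remark}[The case $\gamma=1$]
Suppose that $\bar\mu(X_\epsilon)<\infty$ and that $\PF\bar\mu\le\bar\mu$ on $X_\epsilon$, strictly on sets of positive $\bar\mu$-measure. Then $\nu=\bar\mu-\PF\bar\mu$ is a finite measure on $X_\epsilon$ with the same null sets there as $\bar\mu$, and
\[
\langle q,\nu\rangle=\langle q,\bar\mu\rangle-\langle\KO q,\bar\mu\rangle=0.
\]
So part 1) also holds in this case, which is excluded in \cite[Theorem 13]{Vaidya}.
\end{remark}

For completeness, we show that part 2) has a converse. The estimate and the series below are those of \cite[Theorems 11 and 14]{Vaidya}, and we claim no novelty for them.

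\begin{theorem}\label{thm_converse}
For a fixed $\epsilon$ and a finite measure $m$, the following are equivalent.
\begin{enumerate}
\item[(a)] The origin has geometric decay on $X_\epsilon$ with respect to $m$.
\item[(b)] There are $C<\infty$ and $\lambda\in(0,1)$ such that $[\PF^nm](X_\epsilon)\le C\lambda^n$ for all $n\ge0$.
\item[(c)] There is a Lyapunov measure $\bar\mu\ge m$ on $X\setminus\{0\}$.
\end{enumerate}
The measure in (c) and its rate may depend on $\epsilon$. If $\PF m\prec m$, it can be chosen with $\bar\mu\approx m$.
\end{theorem}
\begin{proof}
Assume (a). Splitting the integral of $\KO^n\chi_{X_\epsilon}\le1$ at the level $\alpha^n$ gives $[\PF^nm](X_\epsilon)\le\alpha^nm(X)+K\beta^n$, which is (b).

Assume (b), choose $\gamma\in(\lambda,1)$, and put
\[
\bar\mu=\sum_{n\ge0}\gamma^{-n}\PF^nm .
\]
Then $\bar\mu(X_\epsilon)<\infty$ and $\bar\mu=m+\gamma^{-1}\PF\bar\mu$, which gives (c). If $\PF m\prec m$, then $m(B)=0$ implies $\KO\chi_B=0$ $m$-a.e. Induction then gives $\PF^nm\prec m$ for all $n$, so $\bar\mu\approx m$.

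Finally, (c) implies (a) by Theorem \ref{thm_main}.
\end{proof}

The equivalence $\bar\mu\approx m$ is asserted in \cite[Theorem 14]{Vaidya} without a condition such as $\PF m\prec m$, but some condition is needed. Take $T(x)=x/2$ on $[0,1]$, $m=\delta_1$, and $\epsilon<1/2$. Then (a) holds, while (\ref{lyap}) forces every Lyapunov measure $\bar\mu\ge m$ to charge the point $1/2$.

\section{Examples}\label{sec_examples}
Both examples have $X=[0,1]$ and satisfy Assumptions \ref{assume_eq} and \ref{assume_local} with an invariant $\mathcal{O}$.

\begin{example}[Absolute continuity does not give geometric decay]\label{ex_domination}
Let $T(x)=x^2$, $\mathcal{O}=[0,1)$, and $d\bar\mu=dx/x$ on $(0,1]$. A change of variables gives $\PF\bar\mu=\bar\mu/2$, so $\bar\mu$ is a Lyapunov measure on $X\setminus\{0\}$ for every $\epsilon$. Let $u_k$ be the uniform probability measure on $[1-2^{-k},1]$, and put
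\[
m=\sum_{k\ge1}k^{-2}u_k .
\]
Then $m$ is finite, $m\prec\bar\mu$, and $B=[1/2,1]$ has $m(B)>0$. If $x_0\ge1-2^{-n-1}$, then
\[
x_n=x_0^{2^n}\ge1-2^n(1-x_0)\ge1/2 .
\]
The left side of (\ref{geo}) is therefore at least $(n+1)^{-2}$, and geometric decay fails for $\epsilon\le1/2$.
\end{example}

\begin{example}[Returns from $U(\epsilon)$ can destroy geometric decay]\label{ex_return}
Let $T(x,\xi)=\min\{1,2^{\xi}x\}$, where $\xi$ is integer valued and
\[
\Prob\{\xi\ge k\}=(k+2)^{-2},\qquad k\ge-1.
\]
Then $E[\xi]=\pi^2/6-2<0$ and $x_n\le2^{\xi_0+\cdots+\xi_{n-1}}x_0$. By the strong law of large numbers, $x_n\to0$ almost surely from every initial state, so we may take $\mathcal{O}=X$.

On the states $2^{-k}$, $k\ge0$, the system is a countable Markov chain. Every state is transient, because $x_n\to0$. Put
\[
\nu=\sum_{k\ge0}2^{-k}\delta_{2^{-k}},\qquad\bar\mu=\sum_{n\ge0}\PF^n\nu .
\]
Since $\nu$ is finite, transience makes every atom of $\bar\mu$ finite, and $\PF\bar\mu=\bar\mu-\nu$. Each $X_\epsilon$ contains finitely many of these states, and $\nu$ charges all of them. Hence $\bar\mu$ is a Lyapunov measure on each $X_\epsilon$, with some rate $\gamma(\epsilon)<1$. It also dominates $m=\delta_1$.

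Now start from $x_0=1$. Since $x_{n-1}\ge2^{-(n-1)}$, we have
\[
\Prob_1\{x_n=1\}\ge\Prob\{\xi_{n-1}\ge n-1\}=(n+1)^{-2}.
\]
For $B=\{1\}$ and any $\alpha<1$, the left side of (\ref{geo}) equals $1$ for all large $n$. Thus the invariance hypothesis in part 2) of Theorem \ref{thm_main} cannot be omitted, even when the Lyapunov condition holds on every $X_\epsilon$ with a rate that depends on $\epsilon$.
\end{example}

\section{Conclusions}\label{sec_conclusion}
For a locally stable equilibrium, a.e.\ almost sure stability follows from applying the Lyapunov inequality once, to the probability of non-convergence. The inequality is required only outside one small neighborhood of the equilibrium. Geometric decay follows from repeating the same step, provided that the inequality holds on the complement of an invariant set and that the initial measure is dominated by a multiple of the Lyapunov measure.

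\begin{thebibliography}{11}

\bibitem{Rantzer}
A.~Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Systems \& Control Letters}, vol.~42, pp. 161--168, 2001.

\bibitem{vanHandel}
R.~van Handel, ``Almost global stochastic stability,'' \emph{SIAM Journal on Control and Optimization}, vol.~45, pp. 1297--1313, 2006.

\bibitem{VaidyaMehta}
U.~Vaidya and P.~G. Mehta, ``Lyapunov measure for almost everywhere stability,'' \emph{IEEE Transactions on Automatic Control}, vol.~53, no.~1, pp. 307--323, 2008.

\bibitem{Vaidya}
U.~Vaidya, ``Stochastic stability analysis of discrete time system using Lyapunov measure,'' arXiv:1503.04438, 2015.

\bibitem{KWL}
\"O.~Karabacak, R.~Wisniewski, and J.~Leth, ``On the almost global stability of invariant sets,'' in \emph{Proceedings of the European Control Conference}, 2018, pp. 1648--1653. See also arXiv:1609.07539.

\bibitem{KCW}
\"O.~Karabacak, H.~Cornean, and R.~Wisniewski, ``Lyapunov densities for Markov processes: An application to quantum systems with non-demolition measurements,'' arXiv:2402.12257, 2024.

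\bibitem{VaidyaTellez}
U.~Vaidya and D.~Tellez-Castro, ``Data-driven stochastic optimal control using linear transfer operators,'' arXiv:2202.01387, 2022.

\bibitem{LorenzettiWeiss}
P.~Lorenzetti and G.~Weiss, ``The strong stability of the Perron-Frobenius semigroup and almost global attractivity,'' arXiv:2607.07331, 2026.

\bibitem{Norris}
J.~R. Norris, \emph{Markov Chains}. Cambridge: Cambridge University Press, 1997.

\bibitem{TkachevAbate}
I.~Tkachev and A.~Abate, ``Characterization and computation of infinite-horizon specifications over Markov processes,'' \emph{Theoretical Computer Science}, vol.~515, pp. 1--18, 2014.

\bibitem{Foguel}
S.~R. Foguel, \emph{The Ergodic Theory of Markov Processes}. New York: Van Nostrand Reinhold, 1969.

\end{thebibliography}
\end{document}
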